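\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb,bm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\vtheta}{{\bm{\theta}}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\vu}{{\bm{u}}}
\newcommand{\vg}{{\bm{g}}}
\newcommand{\trim}{\mathrm{trim}}

\title{A One-Dimensional Convergence Proof for Zeroth-Order\\ Policy Gradient from Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Zeroth-Order Policy Gradient} (ZPG) and its block-coordinate variant (ZBCPG) optimize a policy from human preferences without fitting a reward model. Zhang and Ying proved that both reach a stationary policy at a polynomial rate, using a separate bias and variance analysis for each. This paper gives a single elementary proof for both algorithms, about one page long. Each iteration moves along a line, and completing a square on that line bounds its progress by the squared slope minus the squared error in the estimated slope. The human feedback then enters through one second-moment estimate. The proof needs no smoothed value function, no concentration inequality and no case distinction. It also gives a stronger result. For $d$ parameters and $M$ evaluators, the preference term of the rate falls from $d^2\sqrt{\log M/M}$ to $d/\sqrt{M}$. After retuning the perturbation distance, the number of queries for accuracy $\epsilon$ at horizon $H$ falls from $\gO(d^8H^3\epsilon^{-5}\log(d/\epsilon))$ to $\gO(d^5H^3\epsilon^{-5})$.
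\end{abstract}

\section{Introduction}
In \emph{Reinforcement Learning from Human Feedback} (RLHF), an agent never observes rewards and learns only which of two trajectories a person prefers. The usual approach fits a reward model to these comparisons \citep{christiano17}. \emph{Direct Preference Optimization} \citep{rafailov23} skips that step, but relies on a formula for the optimal policy that is unavailable in general stochastic environments. \citet{zhang24} introduced two algorithms, ZPG and ZBCPG, that need neither the model nor the formula. They perturb the policy at random, ask evaluators to compare trajectories of the two policies, and convert the answers into a finite difference of the value function. The main theorem of that paper, stated once for each algorithm \citep[Theorems 1 and 2]{zhang24}, bounds the expected squared gradient norm by
\begin{equation}\label{eq:old}
\gO\left(\frac{Hd}{T}+\frac{d^2\sqrt{\log M}}{\sqrt{M}}+\frac{Hd\sqrt{d}}{\sqrt{N}}\right).
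\end{equation}
Here the policy has $d$ parameters, the horizon is $H$, and each of the $T$ iterations shows $N$ trajectory pairs to $M$ evaluators.

\textbf{Cost of the Existing Analysis.} Inverting a nonlinear preference model biases the gradient estimate. The original proof controls this bias through eight lemmas and two drift computations. It uses a randomized smoothing of the value function for ZPG and the value function itself for ZBCPG. In both cases it applies Hoeffding's inequality, estimates bias and variance separately, and distinguishes iterates with large and small gradients. This prompts a question:
\begin{quote}
\em Is there one short argument that gives the full rate for both algorithms?
\end{quote}

\subsection{Main Contributions}
We give such an argument. Instead of comparing the estimated gradient with the true gradient, it compares two numbers: the estimated and the true slope of the value function in the sampled direction. One lemma bounds their mean squared difference, and a completed square turns that bound into convergence. With the algorithms, assumptions and hyper-parameters of \citet{zhang24}, the resulting rate is
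\begin{equation}\label{eq:new}
\gO\left(\frac{Hd}{T}+\frac{d}{\sqrt{M}}+\frac{Hd\sqrt{d}}{\sqrt{N}}\right),
\end{equation}
which implies \eqref{eq:old}. The underlying bound has explicit constants, holds for every perturbation distance, and does not require their condition $M=\Omega(H^2)$. No result from the literature is invoked in the proof.

\subsection{Related Work}
\textbf{RLHF without Reward Inference.} The model, the algorithms and the theorem reproved here are due to \citet{zhang24}. From their proof we keep three ingredients: trimming can only reduce the error of a preference frequency, preference noise can be separated from trajectory noise, and the block directions are isotropic. Later work treats unknown link functions \citep{zhang25}, federated and networked agents \citep{wang26,dai26}, and safety constraints \citep{liu26,chen26}. In particular, the feedback variance $L^2/(4M)$ used below also appears in \citet{chen26}, for a modified estimator. These papers analyze other algorithms, and we know of no earlier simplification of the proof of \eqref{eq:old}.

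\textbf{Zeroth-Order Optimization without Smoothing.} Analyses through a smoothed objective follow \citet{ghadimi13} and \citet{nesterov17}. The argument closest to ours is that of \citet{kozak21}, who avoid smoothing and cover spherical and coordinate directions together, using conditions that reduce to \eqref{eq:iso} for a single direction. Their Proposition 4.3 and Remark 4.6 give a pathwise descent inequality for exact function values. Our inequality \eqref{eq:drift} is what their computation yields for one direction if the finite-difference error is left unspecified, so we do not claim it as new. \citet{ye26} uses a similar inequality to obtain high-probability bounds.

\textbf{Inexact Gradients.} Bounding progress by a squared gradient minus a squared error is a standard device for first-order methods \citep{friedlander12,ajalloeian20,li21}. Tuning a noisy finite difference by its mean squared error appears in \citet{more12} and \citet{chen15}. Our contribution is to observe that these ideas, applied to the scalar slope, replace the whole analysis of ZPG and ZBCPG and sharpen its conclusion.

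\section{Preliminaries}
We recall the setting of \citet{zhang24}.

\textbf{Episodic RL:} A parameter $\vtheta\in\R^d$ determines a policy $\pi_\vtheta$ in a Markov decision process with horizon $H$ and arbitrary state and action spaces. Running the policy produces a random trajectory $\tau$ with an unobserved reward $r(\tau)\in[0,H]$. The value of the policy is
\[
V(\vtheta)=\E_{\tau\sim\pi_\vtheta}[r(\tau)]\in[0,H].
\]

\textbf{Human Feedback:} An evaluator who is shown $(\tau_1,\tau_0)$ returns a bit that equals $1$ with probability $\sigma(r(\tau_1)-r(\tau_0))$, where $\sigma$ is a known \emph{link} function. Given the trajectories, the answers are independent.
\begin{assumption}\label{as:link}
The function $\sigma$ takes values in $[0,1]$, increases strictly on $[-H,H]$, and has $\sigma(0)=1/2$.
\end{assumption}

\textbf{Problem and Notations:} A random output $\vtheta$ is \emph{$\epsilon$-stationary} if $\E\|\nabla V(\vtheta)\|_2^2\le\epsilon$. Put $\Delta=\min\{\sigma(-H),1-\sigma(H)\}$, and let $\trim[a|\Delta]$ be the point of $[\Delta,1-\Delta]$ nearest to $a$. For a real random variable $X$, write $\|X\|_{\rm rms}=(\E X^2)^{1/2}$.

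\section{Zeroth-Order Policy Gradient Algorithms for RLHF}
Both algorithms start from a given $\vtheta_0$ and use a learning rate $\alpha$ and a perturbation distance $\mu$. Iteration $t=0,\dots,T-1$ has four steps.
\begin{enumerate}
\item Draw a direction $\vv_t$, independently of the past.
\item Draw $2N$ independent trajectories $\tau_{n,0}\sim\pi_{\vtheta_t}$ and $\tau_{n,1}\sim\pi_{\vtheta_t+\mu\vv_t}$, for $n=1,\dots,N$.
\item Show each pair $(\tau_{n,1},\tau_{n,0})$ to $M$ evaluators. With $\bar o_n$ the mean of their answers, set $p_{t,n}=\trim[\bar o_n|\Delta]$.
\item Update the parameter by
\begin{equation}\label{eq:update}
\hat D_t=\frac{1}{\mu N}\sum_{n=1}^N\sigma^{-1}(p_{t,n}),\qquad
\hat\vg_t=d\,\hat D_t\vv_t,\qquad
\vtheta_{t+1}=\vtheta_t+\alpha\hat\vg_t.
\end{equation}
\end{enumerate}

\textbf{ZPG:} The direction is uniform on the unit sphere of $\R^d$.

\textbf{ZBCPG:} A random set of $K$ coordinates is chosen, containing each coordinate with probability $K/d$. The direction has entries $\pm1/\sqrt K$ on this set, with independent fair signs, and vanishes elsewhere.

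\textbf{Isotropy of the Directions:} In both cases $\vv_t$ is a unit vector whose coordinates have equal second moments, which must therefore be $1/d$. Distinct coordinates have zero expected product, because reversing the sign of one coordinate preserves the law of $\vv_t$. Hence
\begin{equation}\label{eq:iso}
\|\vv_t\|_2=1,\qquad \E\langle\vu,\vv_t\rangle^2=\frac{\|\vu\|_2^2}{d}\quad\text{for every fixed }\vu\in\R^d.
\end{equation}
Nothing else about the directions will be used.

\section{Theoretical Analysis: Rate of Convergence}
\subsection{Assumptions}
The two remaining assumptions are also those of \citet{zhang24}. As in that paper, one constant $L$ serves for both, and $\gO(\cdot)$ and $\Theta(\cdot)$ hide the dependence on $L$ unless it is displayed.
\begin{assumption}\label{as:lip}
For all $p,q\in[\Delta,1-\Delta]$, $|\sigma^{-1}(p)-\sigma^{-1}(q)|\le L|p-q|$.
\end{assumption}
\begin{assumption}\label{as:smooth}
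$V$ is differentiable on $\R^d$ and its gradient is $L$-Lipschitz.
\end{assumption}
Integrating $\langle\nabla V(\vtheta+z\vu)-\nabla V(\vtheta),\vu\rangle$ over $z\in[0,1]$ gives the usual consequence of Assumption~\ref{as:smooth}:
\begin{equation}\label{eq:taylor}
\left|V(\vtheta+\vu)-V(\vtheta)-\langle\nabla V(\vtheta),\vu\rangle\right|\le\frac L2\|\vu\|_2^2.
\end{equation}

\subsection{Convergence Rate and Sample Complexity}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:link}--\ref{as:smooth} hold. Run ZPG, or ZBCPG with any $1\le K\le d$, with $T,M,N\ge1$, $\mu>0$ and $0<\alpha\le1/(dL)$. If $R$ is uniform on $\{0,\dots,T-1\}$ and independent of the run, then
\begin{equation}\label{eq:main}
\E\|\nabla V(\vtheta_R)\|_2^2\le\frac{2H}{\alpha T}+dB^2,\qquad\text{where}\quad
B=\frac{L}{2\mu\sqrt M}+\frac{H}{\mu\sqrt{2N}}+\frac{L\mu}{2}.
\end{equation}
In particular, if $\alpha=\Theta(1/d)$ and $\mu^2=\Theta(\max\{1/\sqrt M,\,H/\sqrt{dN}\})$, then
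\[
\E\|\nabla V(\vtheta_R)\|_2^2=\gO\left(\frac{Hd}{T}+\frac{d}{\sqrt M}+\frac{Hd\sqrt d}{\sqrt N}\right).
\]
\end{theorem}
This contains Theorems 1 and 2 of \citet{zhang24}. The cap on $\alpha$ is not an added hypothesis: their proofs require $\alpha\le1/(12dL)$, and their $\Theta(1/d)$ stands for that value. The full proof is in Appendices \ref{app:lemma} and \ref{app:theorem}.

\textbf{Insights behind the Bound:} The term $2H/(\alpha T)$ is what would remain if slopes were measured exactly. The number $B$ bounds the error of one measurement, and its three terms come from the finite panel, the finite sample of trajectories, and the curvature of $V$. Choosing $\mu$ to minimize $B$ saves a further factor $\sqrt d$ in the last term of \eqref{eq:new}.

\begin{corollary}\label{cor:queries}
With $\alpha=1/(dL)$ and $\mu^2=1/\sqrt M+\sqrt2H/(L\sqrt N)$, both algorithms satisfy
\begin{equation}\label{eq:tuned}
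\E\|\nabla V(\vtheta_R)\|_2^2\le\frac{2HLd}{T}+\frac{L^2d}{\sqrt M}+\frac{\sqrt2HLd}{\sqrt N}.
\end{equation}
For $0<\epsilon\le1$, they therefore reach an $\epsilon$-stationary policy with $TMN=\gO(d^5H^3/\epsilon^5)$ human queries.
\end{corollary}

\subsection{Technical Challenges and Proof Simplifications}
Let $D_t=\langle\nabla V(\vtheta_t),\vv_t\rangle$ be the true slope in the sampled direction. This subsection explains why $D_t$ is the convenient quantity to track. The proof does not depend on the discussion.

\textbf{The Difficulty with Vectors:} Even when $\hat D_t=D_t$, the vector $\hat\vg_t$ is far from the gradient. By \eqref{eq:iso}, its mean squared error given $\vtheta_t$ is then $(d-1)\|\nabla V(\vtheta_t)\|_2^2$. An analysis in $\R^d$ thus depends on most of this error cancelling in expectation. That is why the original proof must locate the mean of $\hat\vg_t$, through a smoothed value function in the case of ZPG, and then handle the remaining bias separately.

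\textbf{Working on the Line:} The large error above only reflects the choice of a single direction, and it is absent from $\hat D_t-D_t$. This scalar error is small in mean square, so no cancellation is needed and its bias requires no separate treatment. The identity $2D\hat D-\hat D^2=D^2-(\hat D-D)^2$ leaves no cross term, which removes the distinction between large and small gradients.

\textbf{Source of the Improvement:} The original bias estimates bound $|D_t|$ by the gradient norm, whereas its root mean square is smaller by a factor $\sqrt d$. After squaring, this accounts for the extra $d$ in the middle term of \eqref{eq:old}. The logarithm there comes from a tail bound, which we replace by the variance of a Bernoulli variable.

\section{Conclusion}
The convergence of ZPG and ZBCPG follows from one second-moment estimate and one completed square. The same proof covers every direction distribution that satisfies \eqref{eq:iso}.

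\textbf{Limitations and Future Directions.} Like the original theorem, ours concerns stationarity and assumes a known link function. The constant $L$ can be large: for the logistic link, Assumption~\ref{as:lip} forces $L\ge e^H$. For this reason \eqref{eq:main} and \eqref{eq:tuned} display it. We do not claim that the query bound of Corollary~\ref{cor:queries} is optimal.

\appendix

\section{Proof Backbone: Slope Estimation Error}\label{app:lemma}
\begin{lemma}[Error of the Estimated Slope]\label{lem:slope}
For every $t$, the slope $D_t=\langle\nabla V(\vtheta_t),\vv_t\rangle$ satisfies $\|\hat D_t-D_t\|_{\rm rms}\le B$.
\end{lemma}
\textbf{Proof.} Let $x_n=r(\tau_{n,1})-r(\tau_{n,0})$ and $\delta=V(\vtheta_t+\mu\vv_t)-V(\vtheta_t)$. By \eqref{eq:update},
\[
\mu(\hat D_t-D_t)
=\underbrace{\frac1N\sum_{n=1}^N\left(\sigma^{-1}(p_{t,n})-x_n\right)}_{\text{Preferences}}
+\underbrace{\frac1N\sum_{n=1}^N(x_n-\delta)}_{\text{Trajectories}}
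+\underbrace{(\delta-\mu D_t)}_{\text{Curvature}}.
\]

\emph{Preferences.} Since $|x_n|\le H$, Assumption~\ref{as:link} places $\sigma(x_n)$ in $[\Delta,1-\Delta]$, so trimming cannot move $\bar o_n$ further from it. Assumption~\ref{as:lip} then gives $|\sigma^{-1}(p_{t,n})-x_n|\le L|\bar o_n-\sigma(x_n)|$. Given the trajectories, $\bar o_n$ averages $M$ independent bits of mean $\sigma(x_n)$, so its variance is at most $1/(4M)$. Each summand, and hence their average, has rms norm at most $L/(2\sqrt M)$.

\emph{Trajectories.} Given $(\vtheta_t,\vv_t)$, this term has mean zero by the definition of $V$. The $2N$ rewards are then independent and lie in $[0,H]$, so each has variance at most $H^2/4$. The rms norm is therefore at most $H/\sqrt{2N}$.

\emph{Curvature.} By \eqref{eq:taylor} with $\vu=\mu\vv_t$, we have $|\delta-\mu D_t|\le L\mu^2/2$.

Add the three bounds by the triangle inequality for $\|\cdot\|_{\rm rms}$, and divide by $\mu$. $\hfill\blacksquare$

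\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}
Put $\eta=\alpha d$, so that $L\eta\le1$ and $\vtheta_{t+1}=\vtheta_t+\eta\hat D_t\vv_t$. Since $\vv_t$ is a unit vector, \eqref{eq:taylor} gives, on every sample path,
\begin{equation}\label{eq:drift}
V(\vtheta_{t+1})-V(\vtheta_t)\ \ge\ \eta D_t\hat D_t-\frac{\eta}{2}\hat D_t^2
\ =\ \frac\eta2\left(D_t^2-(\hat D_t-D_t)^2\right).
\end{equation}
Sum over $t$. The left side telescopes to at most $H$, so
\[
\sum_{t=0}^{T-1}D_t^2\le\frac{2H}{\alpha d}+\sum_{t=0}^{T-1}(\hat D_t-D_t)^2.
\]
Because $\vv_t$ is independent of $\vtheta_t$, \eqref{eq:iso} gives $\E D_t^2=\E\|\nabla V(\vtheta_t)\|_2^2/d$. Taking expectations, applying Lemma~\ref{lem:slope} and multiplying by $d/T$ proves \eqref{eq:main}.

For the stated hyper-parameters, $2H/(\alpha T)=\gO(Hd/T)$. Also $B^2$ is at most three times the sum of the squares of its three terms, and
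\[
\frac{d}{\mu^2M}=\gO\left(\frac{d}{\sqrt M}\right),\qquad
\frac{dH^2}{\mu^2N}=\gO\left(\frac{Hd\sqrt d}{\sqrt N}\right),\qquad
d\mu^2=\gO\left(\frac{d}{\sqrt M}+\frac{H\sqrt d}{\sqrt N}\right).
\]
Adding these gives the rate. $\hfill\blacksquare$

\medskip
\textbf{Remark on the Dependence on $L$.} The appendix of \citet{zhang24} uses $\alpha=1/(12dL)$ and a slightly different $\mu^2$, of order $\max\{\sqrt{\log M/M},\,H/(L\sqrt{dN})\}$. For that choice and $M\ge2$, the same substitution in \eqref{eq:main} gives $\gO(HLd/T+L^2d\sqrt{\log M/M}+HLd\sqrt{d/N})$ with an absolute constant. This is their final bound with $d$ in place of $d^2$.

\section{Proof of Corollary \ref{cor:queries}}
For the stated $\mu$, the first two terms of $B$ sum to $L\mu/2$. Thus $B=L\mu$, and \eqref{eq:main} becomes \eqref{eq:tuned}. Each term of \eqref{eq:tuned} is at most $\epsilon/3$ when
\[
T=\left\lceil\frac{6HLd}{\epsilon}\right\rceil,\qquad
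M=\left\lceil\frac{9L^4d^2}{\epsilon^2}\right\rceil,\qquad
N=\left\lceil\frac{18H^2L^2d^2}{\epsilon^2}\right\rceil,
\]
and the product of these numbers is $\gO(d^5H^3/\epsilon^5)$. $\hfill\blacksquare$

\end{document}
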